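\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[font=small,labelfont=bf]{caption}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{The Limits of Price Discrimination\\ in an Unknown Market: A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Consider a zero-cost monopolist whose consumers have unit demand and finitely many possible positive values. \citet{Tekdir2026a} shows that, as the market and its segmentation vary, consumer and producer surplus fill a convex polygon. I give a short, self-contained proof that treats one profit level at a time. The upper bound holds because the seller can ignore the segmentation. For attainment, one market split into at most two segments delivers every feasible consumer surplus at the given profit, as the seller varies how it breaks a tie between two optimal prices. No convex-hull reduction and no general segmentation theorem is needed. On the frontier this construction is the only one. The same proof describes the feasible set, in general no longer a polygon, for any compact set of nonnegative values.
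\end{abstract}

\section{Introduction}

Whether consumers gain when a seller learns more about them depends on the demand curve, and those who write the rules on consumer data seldom observe it. They can still ask which divisions of surplus are possible under at least one demand curve.

When demand is known, \citet{BBM2015}, henceforth BBM, show that the surplus pairs a monopolist can reach through segmentation form a triangle. \citet{Tekdir2026a} fixes a finite set of positive values, lets the market range over all distributions on that set, and finds that the triangles together form a convex polygon. At profit $\pi$, consumer surplus can be anything from zero to $\bar w(\pi)-\pi$. Here $\bar w(\pi)$ is the highest average value among markets in which no single price earns more than $\pi$.

Tekdir's proof goes through the geometry of the whole set. It shows that the set is the convex hull of the unsegmented outcomes, computes $\bar w$, and matches the maximizing markets with BBM's formula for extremal markets. It then uses the monotonicity of $\bar w$ for one inclusion. For the other, it uses concavity to span the polygon by finitely many points and realizes each of them.

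This paper proves the same theorem (Theorem~\ref{thm:polygon}) with just one of these steps, the computation of $\bar w$ (Lemma~\ref{lem:cap}). Fix the profit $\pi$. A seller who earns $\pi$ from an optimally priced segmentation cannot earn more from a single price, so the bound on total surplus is the definition of $\bar w(\pi)$. Conversely, the market that attains $\bar w(\pi)$ splits into at most two segments, in each of which the seller is indifferent between the lowest value and the highest. The low prices give consumers $\bar w(\pi)-\pi$, the high price gives them nothing, and a coin toss gives them anything in between. Convexity of the set is not used in either direction. It is read off the formula at the end.

Two further results come at little cost. Each frontier point is generated by exactly one market, segmentation and optimal pricing rule (Proposition~\ref{prop:unique}). And the argument applies to any compact set of nonnegative values, so the finite case and the interval case have a common proof (Proposition~\ref{prop:compact}).

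\subsection{Related Literature}

The theorem is due to \citet{Tekdir2026a}, and the pieces of my proof have precedents. Lemma~\ref{lem:cap} is the computation in Lemma~2 of that paper, written in terms of revenues. The two-segment split appears in its Proposition~1, where it is used for frontier points only and its outcome is deduced from the theorem. The observation that segmentation cannot hurt the seller is standard. The device of moving between the lowest and highest optimal prices of extremal markets is BBM's. My contribution is to see that the split and this device together produce every feasible point, which makes the rest of the original argument unnecessary.

Tekdir also remarks that each horizontal slice of the polygon is the bottom edge of one of BBM's triangles. That is the only other route to the theorem I know of. It rests on BBM's attainment theorem, which requires decomposing an arbitrary market into extremal ones. The proof below uses no outside result.

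Equal-revenue distributions play a similar extremal role in \citet{RoeslerSzentes2017}, \citet{KremerSnyder2018} and \citet{CondorelliSzentes2020}. \citet{CondorelliSzentes2022} find the surplus pairs that arbitrary demand curves with bounded willingness to pay can generate in unsegmented Cournot markets. Their monopoly case is a precedent for the interval case in Section~\ref{sec:continuum}. In a duopoly with captive consumers, \citet{Tekdir2026b} also fills the feasible set slice by slice and studies uniqueness at its edges.

\section{Model}\label{sec:model}

The setting is that of BBM and \citet{Tekdir2026a}. A monopolist produces at no cost for a unit mass of consumers with unit demand. Values and prices lie in $V=\{v_1,\dots,v_K\}$, where $0<v_1<\dots<v_K$, and a consumer buys if her value is at least the price. A \emph{market} is a distribution $x=(x_1,\dots,x_K)$ on $V$. Its tails, revenues, uniform-price profit and efficient surplus are
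\[
S_j(x)=\sum_{i\ge j}x_i,\qquad R_j(x)=v_jS_j(x),\qquad \pi^*(x)=\max_jR_j(x),\qquad w^*(x)=\sum_iv_ix_i.
\]
The revenues $R_1(x),\dots,R_K(x)$ are linear in $x$ and determine $x$.

A \emph{segmentation} of $x$ is a finitely supported distribution $\sigma$ over markets $y$, called segments, whose mean is $x$. An \emph{optimal pricing rule} charges $v_k$ in segment $y$ with probability $\phi_k(y)$, where $\phi_k(y)>0$ only if $R_k(y)=\pi^*(y)$. Together they generate consumer surplus and producer surplus
\[
u=\sum_y\sigma(y)\sum_k\phi_k(y)\sum_{i\ge k}(v_i-v_k)y_i,\qquad \pi=\sum_y\sigma(y)\pi^*(y).
\]
The sum $u+\pi$ is the total value of the consumers who buy. Let $U$ be the set of pairs $(u,\pi)$ generated in this way as $x$, $\sigma$ and $\phi$ all vary.

\section{Main Results}\label{sec:main}

\subsection{The Profit Cap}

For $p\in[v_1,v_K]$ define
\begin{equation}\label{eq:def}
\bar w(p)=\max\{w^*(x):\pi^*(x)\le p\}.
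\end{equation}
Put $v_0=0$ and $a_j=1-v_{j-1}/v_j>0$, so that $v_i=\sum_{j\le i}a_jv_j$.

\begin{lemma}\label{lem:cap}
For each $p\in[v_1,v_K]$ there is a market $x^p$ with $R_j(x^p)=\min(v_j,p)$ for all $j$. It is the unique maximizer in~\eqref{eq:def}, and
\begin{equation}\label{eq:wbar}
\bar w(p)=\sum_{j=1}^Ka_j\min(v_j,p).
\end{equation}
\end{lemma}

\begin{proof}
The positive numbers $\min(1,p/v_j)$ start at one and never increase, so they are the tails of a market $x^p$. Substituting $v_i=\sum_{j\le i}a_jv_j$ gives $w^*(x)=\sum_ja_jR_j(x)$ for every $x$. The constraint in~\eqref{eq:def} is equivalent to $R_j(x)\le\min(v_j,p)$ for all $j$, and $x^p$ alone meets all these bounds with equality.
\end{proof}

\subsection{The Polygon, One Slice at a Time}

\begin{theorem}[\citealp{Tekdir2026a}]\label{thm:polygon}
The feasible set is
\[
U=\{(u,\pi):v_1\le\pi\le v_K,\ 0\le u\le\bar w(\pi)-\pi\}.
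\]
It is a convex polygon whose vertices are $(0,v_1)$ and $(\hat u_k,v_k)$ for $k=1,\dots,K$, with
\[
\hat u_k=\bar w(v_k)-v_k=v_k\sum_{j>k}\Big(1-\frac{v_{j-1}}{v_j}\Big).
\]
\end{theorem}

\begin{proof}
\emph{The bound.} Let a segmentation $\sigma$ of $x$ generate $(u,\pi)$. For every $j$,
\[
R_j(x)=\sum_y\sigma(y)R_j(y)\le\sum_y\sigma(y)\pi^*(y)=\pi.
\]
Also $u\ge0$ and $u+\pi\le w^*(x)\le v_K$. So $v_1=R_1(x)\le\pi\le v_K$, and $x$ is feasible in~\eqref{eq:def} at $p=\pi$. Hence $u+\pi\le w^*(x)\le\bar w(\pi)$.

\emph{Attainment.} Fix $\pi\in[v_1,v_K]$. Let $\ell\le\pi\le h$ be the nearest values on either side, and write $\pi=\lambda\ell+(1-\lambda)h$; if $\pi$ is a value, take $\ell=h=\pi$ and $\lambda=1$. No value lies strictly between $\ell$ and $h$, so each revenue $R_j(x^p)=\min(v_j,p)$ is affine in $p\in[\ell,h]$. This gives the segmentation
\begin{equation}\label{eq:split}
x^\pi=\lambda x^\ell+(1-\lambda)x^h.
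\end{equation}
In segment $x^p$, for $p\in\{\ell,h\}$, the prices $p$ and $v_K$ both earn the maximal revenue $p$. Producer surplus is therefore $\pi$ however the seller mixes between them. Charging $p$ in each segment $x^p$ serves everyone and leaves consumers $w^*(x^\pi)-\pi=\bar w(\pi)-\pi$. Charging $v_K$ leaves them nothing. So charging $p$ with probability $\theta$, and $v_K$ otherwise, generates
\[
\big(\theta(\bar w(\pi)-\pi),\ \pi\big),
\]
and these points cover the slice at height $\pi$ as $\theta$ runs over $[0,1]$.

\emph{The vertices.} By~\eqref{eq:wbar}, $\bar w(\pi)-\pi$ is affine on each $[v_k,v_{k+1}]$, with slope $\sum_{j>k}a_j-1$, which strictly decreases in $k$. Its value at $v_k$ is $v_k\sum_{j>k}a_j=\hat u_k$, which is positive for $k<K$ and zero for $k=K$. The region between this graph and the $\pi$-axis is thus a convex polygon with the stated vertices (a single point if $K=1$).
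\end{proof}

The proof shows a little more than the statement: every point of $U$ is generated with at most two segments, and with one if $\pi$ is a value. In particular, $(\hat u_k,v_k)$ comes from charging $v_k$ to the whole of $x^{v_k}$. This market has support $\{v_k,\dots,v_K\}$ and equal revenue at all those prices, so it is the one BBM call extremal. The vertex $(0,v_1)$ comes from charging $v_K$ in $x^{v_1}$, or from the market concentrated at $v_1$.

\begin{example}\label{ex:123}
Let $V=\{1,2,3\}$ and $\pi=\frac32$. Then~\eqref{eq:split} reads
\[
\big(\tfrac14,\tfrac14,\tfrac12\big)=\tfrac12\big(\tfrac12,\tfrac16,\tfrac13\big)+\tfrac12\big(0,\tfrac13,\tfrac23\big).
\]
In the first segment, prices $1$ and $3$ both earn $1$ and leave consumers $\frac56$ and $0$. In the second, prices $2$ and $3$ both earn $2$ and leave them $\frac23$ and $0$. Choosing the lower price with probability $\theta$ yields $(\frac34\theta,\frac32)$, as in Figure~\ref{fig:slice}.
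\end{example}

\begin{figure}[!htb]
\centering
\begin{tikzpicture}[x=6cm,y=1.8cm,font=\small]
\fill[gray!22] (0,1)--(0.8333,1)--(0.6667,2)--(0,3)--cycle;
\draw[->] (0,0.7)--(0,3.3) node[above]{$\pi$};
\draw[->] (0,0.7)--(1.1,0.7) node[right]{$u$};
\draw (0.8333,1)--(0.6667,2)--(0,3) node[left]{$3$};
\draw[very thick] (0,1) node[left]{$1$}--(0.8333,1) node[right]{$(\frac56,1)$};
\draw[very thick] (0,2) node[left]{$2$}--(0.6667,2) node[right]{$(\frac23,2)$};
\draw[very thick,dashed] (0,1.5) node[left]{$\frac32$}--(0.75,1.5) node[right]{$(\frac34,\frac32)$};
\end{tikzpicture}
\caption{The set $U$ for $V=\{1,2,3\}$. Tie-breaking in $x^1$ and in $x^2$ traces the two thick lines. Using these markets as equally weighted segments traces the dashed line.}
\label{fig:slice}
\end{figure}

\subsection{Why Two Segments}

Proposition~1 of \citet{Tekdir2026a} shows that some segmentation is necessary on the frontier when $\pi$ is not a value. In fact the construction above leaves no freedom there.

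\begin{proposition}\label{prop:unique}
Let $\pi\in[v_1,v_K]$. If a segmentation of a market $x$ with an optimal pricing rule generates $(\bar w(\pi)-\pi,\pi)$, then $x=x^\pi$, the segmentation is~\eqref{eq:split}, and each segment is charged its lowest value.
\end{proposition}

\begin{proof}
Both inequalities in $u+\pi\le w^*(x)\le\bar w(\pi)$ are tight. The second gives $x=x^\pi$, by Lemma~\ref{lem:cap}. The first means that everyone buys, since values are positive. Any price charged in a segment $y$ therefore equals its own revenue, which is $p_y:=\pi^*(y)$. So $p_y$ is a value, it is charged for sure, and $\sum_y\sigma(y)p_y=\pi$. For every $j$,
\[
\min(v_j,\pi)=R_j(x)=\sum_y\sigma(y)R_j(y)\le\sum_y\sigma(y)\min(v_j,p_y)\le\min(v_j,\pi).
\]
Equality in the first inequality, for all $j$, gives $y=x^{p_y}$ for each segment, so $p_y$ is the lowest value in $y$. Equality in the second gives $p_y\ge\ell$ when $v_j=\ell$, and $p_y\le h$ when $v_j=h$. Thus $p_y\in\{\ell,h\}$, and the mean $\pi$ determines the weights.
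\end{proof}

\section{A Continuum of Values}\label{sec:continuum}

Now let $V\subset[0,\infty)$ be any compact set, with minimum $\underline v$ and maximum $\bar v>0$. A market is a Borel probability distribution $F$ on $V$, with tail $S_F(t)=F([t,\infty))$ and revenue $R_F(v)=vS_F(v)$ at the price $v\in V$. Optimal prices exist because $R_F$ is upper semicontinuous. Segmentations still have finitely many segments, and $U$ and $\bar w$ are defined as before. For $t\in(0,\bar v]$, let $t^+$ be the smallest element of $V$ that is at least $t$.

\begin{proposition}\label{prop:compact}
For such a set $V$,
\[
U=\{(u,\pi):\underline v\le\pi\le\bar v,\ 0\le u\le\bar w(\pi)-\pi\},\qquad
\bar w(\pi)=\int_0^{\bar v}\min\Big(1,\frac{\pi}{t^+}\Big)\,dt.
\]
Every point of $U$ is generated with at most two segments, and with one if $\pi\in V$.
\end{proposition}

\begin{proof}
Since $S_F(t)=S_F(t^+)$ on $(0,\bar v]$, the revenues on $V$ determine $F$, and
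\[
w^*(F)=\int_0^{\bar v}S_F(t)\,dt=\int_0^{\bar v}\frac{R_F(t^+)}{t^+}\,dt.
\]
For $p\in[\underline v,\bar v]$, draw $T$ uniformly from $(0,1]$ and let $F^p$ be the distribution of the largest element of $V$ not exceeding $p/T$. That element is at least $v\in V$ exactly when $vT\le p$, so $R_{F^p}(v)=\min(v,p)$. Any market with $\pi^*(F)\le p$ has $R_F\le R_{F^p}$ on $V$. Hence $F^p$ attains $\bar w(p)$, and the formula follows.

If a segmentation of $F$ generates $(u,\pi)$, averaging over segments gives $R_F\le\pi$ on $V$. As before, $u\ge0$, $\underline v\le\pi\le\bar v$ and $u+\pi\le w^*(F)\le\bar w(\pi)$.

Conversely, given $\pi\in[\underline v,\bar v]$, the nearest elements $\ell\le\pi\le h$ of $V$ exist by compactness. Choose $\lambda$ as in~\eqref{eq:split}. Comparing revenues gives $F^\pi=\lambda F^\ell+(1-\lambda)F^h$. For $p\in\{\ell,h\}$, every consumer in $F^p$ has value at least $p$, and the prices $p$ and $\bar v$ both earn the maximal revenue $p$. Charging $p$ with probability $\theta$, and $\bar v$ otherwise, again generates $(\theta(\bar w(\pi)-\pi),\pi)$.
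\end{proof}

If $V=[\underline v,\bar v]$, then $t^+=\max(t,\underline v)$, and for $\pi\in V$ the integrand equals $\min(1,\pi/t)$. The frontier is then $u=\pi\ln(\bar v/\pi)$, read as zero at $\pi=0$, and it peaks at $\pi=\max(\underline v,\bar v/e)$. This recovers Proposition~2 of \citet{Tekdir2026a}. Because every feasible profit is now a value, all of $U$ is reached without segmentation.

\section{Concluding Remarks}

The polygon rests on one family of markets, those in which price $v$ earns $\min(v,p)$. The member with $p=\pi$ has the most surplus of any market in which an optimizing seller earns $\pi$, and it is a mixture of the members at the two nearest values.

The construction gives segmentation and tie-breaking separate jobs. Segmentation lets the seller earn a profit that falls in a gap between values while still serving everyone. Tie-breaking then sets consumer surplus without changing that profit. When the set of values has no gaps, only the second job remains.

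\end{document}
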